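# Learning Curves of Kernel Interpolation on the Sphere, from High to Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Much of what is believed about overfitting in kernel methods rests on one closed expression for the test error, the eigenlearning formula. It is derived by treating kernel eigenfunctions as Gaussian variables. For standard kernels it has been proved when the sample size $n$ is bounded by a fixed power of the dimension $d$. Whether it describes interpolation with larger samples has remained open.

We prove the formula for uniform inputs on the sphere and a class of kernels that contains the Laplace, Matérn and ReLU neural tangent kernels, at every ridge including zero. Its noise term has relative error $O(n^{-c}+2^{-cd})$, with no relation required between $n$ and $d$. The whole formula is asymptotically exact for every square-integrable target once $d\ge C\log\log n$. For targets with any positive smoothness, two consequences follow. In a large fixed dimension, the excess risk of Laplace interpolation at noise variance $\sigma^2$ is asymptotically $(1/d+O(2^{-cd}))\sigma^2$, which confirms a prediction of Mallinar et al. When $n$ is superpolynomial in $d$, overfitting is benign however slowly $d$ diverges.

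## 1 Introduction

A basic question about overparameterized models is how much accuracy they lose by fitting noisy labels exactly. Kernel regression is a natural place to seek an exact answer. Its predictor is explicit, and it describes suitably scaled wide networks through the neural tangent kernel, or NTK (Jacot et al., 2018).

Statistical physics offers such an answer. The *eigenlearning formula* expresses the expected test error through the kernel eigenvalues and the coefficients of the target (Sollich and Halees, 2002; Bordelon et al., 2020; Simon et al., 2023). Mallinar et al. (2022) used it to classify overfitting as benign, tempered or catastrophic. They predicted that Laplace and NTK interpolation have limiting excess risk $\Theta(1/d)$. Medvedev et al. (2024) used it to study dimensions that grow more slowly than any power of $n$. Both papers assume the formula, and the second singles out its range of validity as a question for future work.

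The assumption can fail. On the line, Laplace interpolation approaches piecewise linear interpolation, whose test error on pure noise is $\frac53\sigma^2$. The formula predicts $2\sigma^2$. We show that on the sphere this discrepancy is exponentially small in the dimension.

### 1.1 One formula in three regimes

Informally, one estimate covers the following regimes.

- **Polynomial samples.** For $n\le d^{O(1)}$ the formula is exact in the limit, in agreement with earlier work.
- **Slowly growing dimension.** The formula stays exact for sample sizes doubly exponential in $d$. Its noise term is exact whenever $n$ and $d$ both diverge.
- **Fixed dimension.** As $n\to\infty$, the predicted cost of interpolating noise is correct to every order in $1/d$.

The proof studies the posterior variance of the associated Gaussian process at a test point. The high-degree part of the kernel acts as a ridge and keeps this variance from being too small. A sharp Sobolev inequality shows that the influence of the training points is spread over many of them, so the variance concentrates. Neither step uses the smallest eigenvalue of the kernel matrix, which is governed by the closest pair of points when $n$ is very large.

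Section 2 reviews earlier work, Section 3 states the results, and Section 4 discusses their limits. The appendices contain a more general theorem and all proofs.

## 2 Related Literature

In high dimension, the nonlinear part of a kernel regularizes the interpolant (Liang and Rakhlin, 2020). Ghorbani et al. (2021) and Mei et al. (2022) used this self-induced ridge to find the test error between consecutive integer powers of $d$. Xiao et al. (2022) treated the integer powers. Cheng and Montanari (2024) proved dimension-free risk formulas for features with independent coordinates or convex concentration. The closest work is Misiakiewicz and Saeed (2024). They give non-asymptotic formulas under a concentration assumption on the leading eigenfunctions, and verify it on the sphere for polynomial sample sizes. Their guarantees hold with high probability. Ours concern the expected error, and their constants do not depend on $\log n/\log d$.

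In fixed dimension, interpolation is inconsistent for Laplace, Sobolev and neural kernels (Rakhlin and Zhai, 2019; Buchholz, 2022; Haas et al., 2023; see also Karhadkar et al., 2026). Barzilai and Shamir (2024) give upper bounds under realistic assumptions on the features. These results do not determine the size of the excess risk as a function of $d$.

Several ideas in our proof have earlier sources. The recursion for the posterior covariance, and the device of adding a multiple of the identity to its inverse, appear in the approximations of Sollich and Halees (2002). Lower bounds on posterior variance through leading eigenvalues go back to Micchelli and Wahba (1981). Dai et al. (2021) showed that normalized $L^1$–$L^\infty$ constants of spherical polynomials decay exponentially in $d$. We use an $L^2$–$L^4$ bound of the same kind, deduced from Lieb (1983) and Beckner (1993).

## 3 Results

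### 3.1 Problem setup

The inputs $x_1,\dots,x_n$ are independent and uniform on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$. Each label $y_i$ equals $f(x_i)$ plus independent noise of mean zero and variance $\sigma^2$. Here $f\in L^2(\mathbb S^d)$, and $\|\cdot\|$ is the $L^2$ norm for the uniform probability measure.

Given a kernel $H(x,x')=h(\langle x,x'\rangle)$ and a ridge $\lambda\ge0$, the predictor is
$$\hat f(x)=\mathbf h(x)^\top(\mathbf H+\lambda I)^{-1}\mathbf y,\qquad \mathbf H_{ij}=H(x_i,x_j),\quad \mathbf h(x)_i=H(x,x_i).$$
Its expected test error is $R=\mathbb E(y_{\rm new}-\hat f(x_{\rm new}))^2$.

Let $V_k$ be the space of spherical harmonics of degree $k$, with dimension $N_k$ and projection $P_k$. The integral operator of $H$ is $T=\sum_k\xi_kP_k$. The noiseless error is a rotation-invariant quadratic form in $f$, so Schur's lemma gives
$$R=W\sigma^2+\sum_{k\ge0}B_k\|P_kf\|^2,\tag{1}$$
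where $W\ge1$ and the $B_k$ do not depend on $f$ or $\sigma$.

For real $t>0$, let $\kappa_t>0$ solve $F(\kappa_t)=t$, where
$$F(v)=\frac\lambda v+\sum_kN_k\frac{\xi_k}{\xi_k+v}.$$
Put
$$\kappa=\kappa_n,\qquad L_k=\frac{\xi_k}{\xi_k+\kappa},\qquad \mathcal E=\frac{n}{n-\sum_kN_kL_k^2}.$$
The eigenlearning formula predicts that $R$ is close to
$$\bar R=\mathcal E\Big(\sigma^2+\sum_k(1-L_k)^2\|P_kf\|^2\Big).$$

### 3.2 The Eigenlearning Formula

**Assumption 1 (Power-law coefficients).** We have $h(t)=\sum_{j\ge0}b_jt^j$, and for some $A\ge1$, $\nu>0$ and all $j$,
$$0\le b_j\le A(j+1)^{-1-\nu},\qquad \sum_{i\ge j}b_i\ge A^{-1}(j+1)^{-\nu}.$$
We call the kernel *full* if also $b_j\ge A^{-1}(j+1)^{-1-\nu}$ for all $j$.

The Matérn kernel of smoothness $\nu$ and fixed bandwidth is full. The Laplace kernel is the case $\nu=1/2$. ReLU NTKs of any fixed depth satisfy the assumption with $\nu=1/2$, and they are full when there are at least two hidden layers (Appendix C.4).

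Write $\bar n=\min\{n,2^d\}$.

**Theorem 1 (Eigenlearning on the Sphere).** *Under Assumption 1 there are constants $C,n_0$, depending only on $(A,\nu)$, such that the following hold for all $n,d\ge n_0$ and $\lambda\ge0$, with $\delta=C\bar n^{-1/4000}$.*

*(a) (Noise) The noise factor satisfies*
$$|W/\mathcal E-1|\le\delta .$$

*(b) (Signal) For every degree $k$,*
$$1-\delta\le\frac{B_k}{\mathcal E(1-L_k)^2}\le1+\delta\log^8n .$$

*(c) (Test error) For every $f\in L^2$ and $\sigma\ge0$,*
$$(1-\delta)\bar R\le R\le(1+\delta\log^8n)\bar R .$$

Thus $R/\bar R\to1$ whenever $n\to\infty$ and $d\ge C'\log\log n$, for an absolute constant $C'$. The convergence is uniform over targets, noise levels and ridges. Since the error is multiplicative, the theorem also determines noiseless learning curves that tend to zero.

**Remark 1 (Other kernels).** With a positive ridge, no decay condition is needed. Theorem 3 in Appendix A covers, for example, Gaussian kernels of any bandwidth, with $\delta=C(1+h(1)/\lambda)^C\bar n^{-1/4000}$ whenever this is at most one.

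### 3.3 The Cost of Interpolation

Evaluating the formula at zero ridge gives the following.

**Theorem 2 (Interpolation).** *In the setting of Theorem 1, let $\lambda=0$.*

*(a) (All sample sizes) The cost of fitting the noise satisfies*
$$0\le W-1\le C\Big(\frac1d+\frac{\log d}{\log n}\Big).$$

*(b) (Fixed dimension) Fix $d\ge n_0$. Suppose $k^{d+2\nu}\xi_k$ converges along even $k$ and along odd $k$, with at least one positive limit. This holds for all the examples above. Then*
$$\limsup_{n\to\infty}\Big|W-1-\frac{2\nu}d\Big|\le C\,2^{-d/4000}.$$

*(c) (Signal) If the kernel is full and $\sum_k(k+1)^{2\alpha}\|P_kf\|^2\le1$ for some $\alpha\in(0,1]$, then*
$$0\le R-W\sigma^2\le C_\alpha\Big(\frac{\log d}{\log n}\Big)^{\alpha/2},$$
*where $C_\alpha$ depends only on $(A,\nu,\alpha)$.*

**Remark 2 (Tempered overfitting).** Consider the Laplace kernel, or an NTK with at least two hidden layers. By (b) and (c), every limit point of $R-\sigma^2$ as $n\to\infty$ equals $(1/d+O(2^{-d/4000}))\sigma^2$. This proves the $\Theta(1/d)$ prediction of Mallinar et al. (2022) on the sphere, including its leading constant.

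**Remark 3 (Benign overfitting).** By (a) and (c), $R\to\sigma^2$ whenever $d\to\infty$ and $\log n/\log d\to\infty$. Hence the inconsistency found in fixed dimension disappears under arbitrarily slow growth of $d$. The kernel needs no tuning.

## 4 Summary and Discussion

We proved that the eigenlearning formula describes Laplace, Matérn and neural tangent kernel regression on the sphere far beyond polynomial sample sizes. For the noise term, its accuracy is governed by $\min\{n,2^d\}$ alone.

The results have several limits. We do not know whether the factor $\log^8n$ in the upper bound on the signal term can be removed. It matters only when $d=O(\log\log n)$. The exponent $1/4000$ is not optimized and gives no useful numerical bound at practical sizes. We treat the expected error, and the proof relies on rotation invariance of the inputs. Ridgeless Gaussian kernels lie outside Assumption 1.

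## A General Setting

### A.1 Problem Setup

Let $H$ be any kernel with operator $T=\sum_k\xi_kP_k$, where
$$\xi_k>0,\qquad \xi_{k+2}\le\xi_k,\qquad \sum_kN_k\xi_k<\infty.$$
Its RKHS norm is $\|\phi\|_{\mathcal H}^2=\sum_k\|P_k\phi\|^2/\xi_k$. Put $D_k=\binom{k+d}{d}=N_k+N_{k-2}+\cdots$. Since $\sum_kN_kL_k\le n$, monotonicity gives
$$L_k\le n/D_k.\tag{2}$$

The posterior covariance after the first $m$ points is
$$G_m(x,x')=H(x,x')-\mathbf h_m(x)^\top(\mathbf H_m+\lambda I)^{-1}\mathbf h_m(x').$$
We identify it with its integral operator, which satisfies $0\preceq G_m\preceq T$. Throughout, $z$ is a fresh uniform point, and
$$s_m(z)=\lambda+G_m(z,z),\qquad g_z=G_m(\cdot,z),\qquad w_z=g_z/s_m(z),\qquad \Psi_m=\mathbb E s_m(z).$$
Schur complements give the following identities, with $x_{m+1}=z$ in the first:
$$G_{m+1}=G_m-\frac{g_z\otimes g_z}{s_m(z)},\tag{3}$$
$$s_m(z)=\min_{a\in\mathbb R^m}\Big\{\lambda(1+|a|^2)+\Big\|H(z,\cdot)-\sum_ia_iH(x_i,\cdot)\Big\|_{\mathcal H}^2\Big\}.\tag{4}$$
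At the minimizer, the function inside the norm is $g_z$. Hence $\|g_z\|_{\mathcal H}^2\le s_m(z)$.

Block inversion gives $\hat f=\sum_iy_iw_i$, where $w_i$ is the function $w_z$ at $z=x_i$, computed from the other training points. In particular, $W=1+n\,\mathbb E\|w_1\|^2$. For a sample of size $m$ and $\phi\in V_k$,
$$G_m\phi=\xi_k\Big(\phi-\sum_{i\le m}\phi(x_i)w_i\Big).\tag{5}$$
Thus $B_k=\mathbb E\|G_n\phi\|^2/\xi_k^2$ when $\|\phi\|=1$.

We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ for random variables. We often use the following symmetry: a function of several independent uniform points that is invariant under their simultaneous rotation is independent of any one of them.

### A.2 General Assumptions

**Assumption 2 (Effective ridge).** There are $S>0$ and $\rho\ge1$ such that

(a) $t\kappa_t\le Sn/t$ for all $0<t\le n$;

(b) $2n\kappa_{2n}\ge S/\rho$;

(c) $\|1/s_n(z)\|_{16}\le\rho/S$.

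Parts (a) and (b) prevent the predicted posterior variance $t\kappa_t$ from collapsing abruptly. Part (c) says that the actual variance is rarely far below the same scale. If $\lambda>0$, all three hold with $S=\lambda+\operatorname{tr}T$ and $\rho=S/\lambda$.

### A.3 Main Result

**Theorem 3 (General Kernels).** *There is an absolute constant $C$ with the following property. If Assumption 2 holds and $\delta=C\rho^C\bar n^{-1/4000}\le1$, then conclusions (a)–(c) of Theorem 1 hold with this $\delta$.*

## B Proof of General Setting

Scaling $H$ and $\lambda$ together changes neither $R$ nor $\bar R$, so we take $S=n$. Then $\kappa_t\le n^2/t^2$ for $t\le n$, and in particular $\kappa\le1$. Put
$$\varepsilon=\bar n^{-1/500}.$$
In this appendix, $\lesssim$ and $O(\cdot)$ hide factors $C\rho^C$ with $C$ absolute. Since $\delta\le1$, we may assume that $n$ is large and that $\varepsilon^{1/8}$ times any such factor is small.

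### B.1 Auxiliary Lemmas

Of Assumption 2, the first two lemmas use only part (a).

**Lemma 1 (Moments).** *For $n/2\le m\le n$ and integers $1\le p\le n/32$,*
$$\|s_m(z)\|_p\le64pn,\qquad \mathbb E\operatorname{tr}G_m^p\le n(46p)^{4p},\qquad \big\|\,\|g_z\|^2\big\|_8\le Cn .$$

*Proof.* **The mean.** Fix $t\ge1$ and let $Q=T(T+\kappa_t)^{-1}$. Its kernel satisfies $\|Q(\cdot,z)\|^2=\operatorname{tr}Q^2\le t$. Completing a square gives
$$\frac{\|g_z\|^2}{s_m(z)}\ge\frac2t\langle g_z,Q(\cdot,z)\rangle-\frac{s_m(z)}t .$$
Also $\operatorname{tr}G_m(I-Q)\le\operatorname{tr}T(I-Q)=t\kappa_t-\lambda$, so $\mathbb E\operatorname{tr}G_mQ\ge\Psi_m-t\kappa_t$. Taking traces and expectations in (3) yields
$$\Psi_{m+1}\le(1-1/t)\Psi_m+2\kappa_t .$$
Choose $t=(m+1)/2$. Starting at $m=1$, induction gives $\Psi_m\le8n^2/m$ for $2\le m\le n$.

**Moments of $s_m$.** Let $m\ge n/4$ and $p\le n/16$. Take $p$ disjoint subsamples of size $\lfloor m/p\rfloor\ge n/(8p)$. By (4), $s_m(z)$ is at most the corresponding quantity for each subsample. Given $z$, these quantities are independent, and their means do not depend on $z$. Hence
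$$\|s_m(z)\|_p\le\Psi_{\lfloor m/p\rfloor}\le64pn.$$

**Traces.** Let $a\in\{1,\frac32,2,\dots\}$. If $e$ is a unit eigenvector of $G_{m+1}$ with eigenvalue $\theta$, then $\langle e,G_m^{a-1}e\rangle\ge\theta^{a-1}$. This follows from operator monotonicity for $a\le2$ and from Jensen's inequality for $a\ge2$. Thus $\operatorname{tr}G_{m+1}^a\le\operatorname{tr}(G_{m+1}G_m^{a-1})$, and (3) gives
$$\operatorname{tr}G_m^a-\operatorname{tr}G_{m+1}^a\ge G_m^{a+1}(z,z)/s_m(z).\tag{6}$$
Here $G_m^a(z,z)=\sum_i\theta_i^ae_i(z)^2$ in a Mercer expansion of $G_m$. The weights $\theta_ie_i(z)^2$ sum to at most $s_m(z)$, so Hölder's inequality gives
$$G_m^{a+1/2}(z,z)\le s_m(z)\big(G_m^{a+1}(z,z)/s_m(z)\big)^{1-1/(2a)}.\tag{7}$$

Put $\ell=\lfloor n/(8p)\rfloor$. For $a\le p$, let
$$m_a=\lceil n/4\rceil+2(a-1)\ell\le n/2,\qquad M_a=\max\{1,\mathbb E\operatorname{tr}G_{m_a}^a/n\}.$$
Then $M_1\le32$. For $a<p$, summing (6) shows that some $m\in[m_a,m_a+\ell)$ has $\mathbb E[G_m^{a+1}(z,z)/s_m(z)]\le16pM_a$. Apply (7) at this $m$, then Hölder's inequality and monotonicity of the trace. We obtain
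$$M_{a+1/2}\le128p\cdot16pM_a.$$
Iteration and monotonicity in $m$ prove the trace bound.

Finally, $\|g_z\|^{32}=G_m^2(z,z)^{16}\le s_m(z)^{15}G_m^{17}(z,z)$. Taking square roots and using Cauchy–Schwarz gives $\mathbb E\|g_z\|^{16}\le Cn^8$. ∎

**Lemma 2 (Delocalization).** *For every sample and every $z$,*
$$\|g_z\|_{L^4}^4\le72\,n\varepsilon\big(\|g_z\|^4+s_m(z)^2\big).$$

*Proof.* Let $k$ be the largest degree with $D_k\le n/\varepsilon$. Split $g_z=g_\le+g_>$ into degrees at most $k$ and degrees above $k$. The map $t\mapsto t\min\{t,2^d\}^{-1/250}$ is increasing, so Lemma 8 in Appendix D gives
$$\|g_\le\|_{L^4}^4\le9(n/\varepsilon)\,\bar n^{-1/250}\|g_z\|^4=9n\varepsilon\|g_z\|^4 .$$
For $l>k$, (2) gives $L_l\le\varepsilon\le1/2$, and hence $\xi_l\le2\kappa L_l\le2L_l$. Therefore
$$\|g_>\|^2\le2\varepsilon\|g_z\|_{\mathcal H}^2,\qquad \|g_>\|_{L^\infty}^2\le\sum_{l>k}N_l\xi_l\,\|g_z\|_{\mathcal H}^2\le2n\|g_z\|_{\mathcal H}^2 .$$
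It follows that $\|g_>\|_{L^4}^4\le4n\varepsilon s_m(z)^2$. Now use $(a+b)^4\le8(a^4+b^4)$. ∎

**Lemma 3 (Stability).** *We have $\kappa\ge1/(2\rho)$ and $\mathcal E\le24\rho$. For $n/2\le t\le3n/2$,*
$$\frac1{\kappa_t}=\frac1\kappa+\frac{\mathcal E}{\kappa}\Big(\frac tn-1\Big)+O\Big(\Big(\frac tn-1\Big)^2\Big).$$

*Proof.* On this interval, $1/(2\rho)\le\kappa_{2n}\le\kappa_t\le4$. Let $q_t=\sum_kN_k\xi_k^2/(\xi_k+\kappa_t)^2$ and $\mathcal E_t=t/(t-q_t)$. Then $-\kappa_tF'(\kappa_t)=t/\mathcal E_t$. Comparing term by term,
$$\frac n2\le F(\kappa_{2n})-F(\kappa_t)\le\frac{\kappa_t}{\kappa_{2n}}\cdot\frac t{\mathcal E_t}.$$
So $\mathcal E_t\le24\rho$. Differentiation gives $(1/\kappa_t)'=\mathcal E_t/(t\kappa_t)$ and $|q_t'|\le2\mathcal E_t$. Hence $|(1/\kappa_t)''|\lesssim n^{-2}$, and Taylor's theorem applies. ∎

### B.2 The Self-Consistent Equation

Put
$$\hat\kappa=\frac{\Psi_{n-1}}n,\qquad \hat L_k=\frac{\xi_k}{\xi_k+\hat\kappa},\qquad \Delta(z)=\frac{\Psi_{n-1}}{s_{n-1}(z)}-1.$$

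**Proposition 1.** *Assume only Assumption 2(a) and $\|1/s_{n-1}(z)\|_4\lesssim1/n$. Then $1\lesssim\hat\kappa\le64$ and $\|\Delta(z)\|_2\lesssim\varepsilon^{1/4}$. For every unit $\phi\in V_k$,*
$$\big|\mathbb E\langle\phi,G_n\phi\rangle-\hat\kappa\hat L_k\big|\lesssim\varepsilon^{1/4}\hat L_k\big(\mathbb E\|G_{n-1}\phi\|^2\big)^{1/2}.\tag{8}$$
*Moreover, $F(\hat\kappa)=n(1+O(\varepsilon^{1/4}))$.*

*Proof.* The bounds on $\hat\kappa$ follow from Jensen's inequality and Lemma 1.

The Efron–Stein inequality states that $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$ whenever $Z_i$ does not depend on the $i$th input. Apply it to $Z=s_{n-1}(x)$, with $Z_i$ obtained by deleting $x_i$. The variance does not depend on $x$, so we may average over $x$. By (3) and Lemmas 1 and 2, with $g_z$ computed from $n-2$ points,
$$\operatorname{Var}s_{n-1}(x)\le n\,\mathbb E\frac{\|g_z\|_{L^4}^4}{s_{n-2}(z)^2}\lesssim n^2\varepsilon .$$
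Now write $G=G_{n-1}$, $s=s_{n-1}(z)$ and $\Psi=\Psi_{n-1}$. Then
$$\mathbb E\Delta^2\le\|\Psi-s\|_2\,\|(\Psi-s)/s^2\|_2\lesssim\varepsilon^{1/2}.$$

Let $c_k=\mathbb E\langle\phi,G_n\phi\rangle$. By (5) and exchangeability,
$$c_k=\xi_k\Big(1-n\,\mathbb E\frac{\phi(z)(G\phi)(z)}{s}\Big)=\xi_k\Big(1-\frac{\mathbb E\langle\phi,G\phi\rangle+e}{\hat\kappa}\Big),$$
where $e=\mathbb E[\phi(z)(G\phi)(z)\Delta(z)]$. By (3),
$$\mathbb E\langle\phi,G\phi\rangle=c_k+e',\qquad e'=\mathbb E[(G\phi)(z)\langle w_z,\phi\rangle].$$
Solving gives $c_k=\hat L_k(\hat\kappa-e-e')$.

By symmetry, $\Delta(z)$ is independent of $z$. Also $\mathbb E\|w_z\|^2\lesssim1/n$ by Lemma 1. Cauchy–Schwarz therefore gives
$$|e|+|e'|\lesssim(\varepsilon^{1/4}+n^{-1/2})(\mathbb E\|G\phi\|^2)^{1/2},$$
which proves (8).

Sum (8) over an orthonormal basis of harmonics. Since $\sum_kN_k\hat L_k^2\le F(\hat\kappa)$ and $\mathbb E\operatorname{tr}G^2\lesssim n$,
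$$|\Psi_n-\hat\kappa F(\hat\kappa)|\lesssim\varepsilon^{1/4}\sqrt{nF(\hat\kappa)} .$$
In addition, $0\le n\hat\kappa-\Psi_n=\mathbb E[\|g_z\|^2/s]\lesssim1$. These bounds first give $F(\hat\kappa)\lesssim n$, and then the last claim. ∎

### B.3 A Perturbed Kernel

The test error depends on $G_m^2$. We reach it by a difference quotient. For $0\le u\le1/256$, let $T^{(u)}=T(I+uT)^{-1}$. Its squared RKHS norm is $\|\psi\|_{\mathcal H}^2+u\|\psi\|^2$.

The function $G_m\phi$ is the maximizer of
$$2\langle\phi,\psi\rangle-\|\psi\|_{\mathcal H}^2-\lambda^{-1}\sum_{i\le m}\psi(x_i)^2.$$
When $\lambda=0$, the last term stands for the constraints $\psi(x_i)=0$. The maximizer for the perturbed kernel therefore satisfies $\psi=G_m(\phi-u\psi)$, so
$$G_m^{(u)}=G_m(I+uG_m)^{-1},\qquad G_m-G_m^{(u)}=uG_m^2(I+uG_m)^{-1}.\tag{9}$$

The perturbed eigenvalues are smaller and have the same ordering, so Assumption 2(a) persists. Jensen's inequality in the Mercer expansion, with an extra weight $\lambda$ at eigenvalue zero, gives
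$$\frac1{s_m^{(u)}(z)}\le\frac1{s_m(z)}+\frac{u\|g_z\|^2}{s_m(z)^2}.$$
By Lemma 1 and Assumption 2(c), the right side at $m=n-1$ has $L^4$ norm $O(1/n)$. Thus Proposition 1 applies to $T^{(u)}$. Denote its quantities by $\hat\kappa_u$ and $F_u$, and set $\zeta_u=u+1/\hat\kappa_u$.

**Proposition 2.** *We have $\zeta_u=1/\kappa+u\mathcal E+O(u^2+\varepsilon^{1/4})$.*

*Proof.* Direct substitution gives $F(1/\zeta_u)=(1+u\hat\kappa_u)F_u(\hat\kappa_u)$. By Proposition 1, $\zeta_u=1/\kappa_t$ for
$$t=n\big(1+u\hat\kappa_u+O(\varepsilon^{1/4})\big)\in[n/2,3n/2].$$
Lemma 3 first yields $\hat\kappa_u=\kappa+O(u+\varepsilon^{1/4})$. Substitute this into the expression for $t$ and apply Lemma 3 again. ∎

### B.4 Noise Term

Take $G=G_{n-1}$ and $u=\varepsilon^{1/8}$. By (9), the bound $\mathbb E\operatorname{tr}G^3\lesssim n$, and Proposition 2,
$$\frac{\mathbb E\operatorname{tr}G^2}n=\frac{\hat\kappa_0-\hat\kappa_u}u+O(u)=\kappa^2(\mathcal E-1)+O(\varepsilon^{1/8}).$$
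On the other hand,
$$W-1=\frac{\mathbb E[\|g_z\|^2(1+\Delta)^2]}{n\hat\kappa_0^2}=\frac{\mathbb E\operatorname{tr}G^2}{n\kappa^2}+O(\varepsilon^{1/4}).$$
The last step uses $\hat\kappa_0=\kappa+O(\varepsilon^{1/4})$ and
$$\mathbb E\big[\|g_z\|^2|\Delta|(2+\Delta)\big]\le\big\|\|g_z\|^2\big\|_4\,\|\Delta\|_2\,\|2+\Delta\|_4\lesssim n\varepsilon^{1/4}.$$
Hence $W=\mathcal E+O(\varepsilon^{1/8})$. Since $\mathcal E\ge1$, part (a) follows.

### B.5 Signal Term

Fix a unit $\phi\in V_k$, and put
$$\gamma=\frac{\xi_k\kappa}{\xi_k+\kappa},\qquad X=\frac{\mathbb E\|G_n\phi\|^2}{\gamma^2}=\frac{B_k}{(1-L_k)^2}.$$
We must compare $X$ with $\mathcal E$. Note that $\gamma\gtrsim\min\{\xi_k,1\}$.

**Lemma 4.** *For some $1\le M\le C\log^4n$,*
$$\mathbb E\|G_{n-1}\phi\|^2\lesssim\gamma^2(1+X),\qquad \mathbb E\langle\phi,G_n^3\phi\rangle\le\gamma^2\big(MX+O(1)\big).$$

*Proof.* Let $Y\ge0$ be a rotation-invariant function of the sample, and let $m\in\{n-1,n\}$. We claim that
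$$\mathbb E\big[Y\|G_m\phi\|^2\big]\lesssim n\gamma^2\|Y\|_2.\tag{10}$$
If $\xi_k\ge1$, use $\|G_m\phi\|^2\le(\operatorname{tr}G_m^4)^{1/2}$ and Lemma 1. If $\xi_k<1$, then (5) gives
$$\|G_m\phi\|^2\le2\xi_k^2\Big(1+m\sum_i\phi(x_i)^2\|w_i\|^2\Big).$$
The variable $Y\|w_i\|^2$ is independent of $x_i$, and $\big\|\|w_i\|^2\big\|_2\lesssim1/n$ by Lemma 1 and Assumption 2(c). This proves (10).

For the first assertion, average (3) over the last point:
$$\|G_{n-1}\phi\|\le\mathbb E_{x_n}\|G_n\phi\|+\sqrt Y\,\|G_{n-1}\phi\|,\qquad Y=\mathbb E_z\|w_z\|^2 .$$
Since $\|Y\|_2\lesssim1/n$, squaring and applying (10) gives the assertion.

For the second, take $p=\lceil\log n\rceil$, $M=(46ep)^4$ and
$$Y=\|G_n\|_{\rm op}\mathbf 1\{\|G_n\|_{\rm op}>M\}.$$
Lemma 1 gives $\mathbb EY^2\le M^{2-p}\,\mathbb E\operatorname{tr}G_n^p\le M^2n^{-3}\lesssim n^{-2}$. Now use $\langle\phi,G_n^3\phi\rangle\le(M+Y)\|G_n\phi\|^2$ and (10). ∎

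*Proof of Theorem 3.* Part (a) was proved in B.4. For (b), apply (8) to $T^{(u)}$. Its main term is $\gamma_u=(1/\xi_k+\zeta_u)^{-1}$. By (9), $\|G_{n-1}^{(u)}\phi\|\le\|G_{n-1}\phi\|$. Lemma 4 therefore gives
$$\mathbb E\langle\phi,G_n^{(u)}\phi\rangle=\gamma_u+O\big(\varepsilon^{1/4}\gamma^2(1+\sqrt X)\big).$$
We have $\gamma_0-\gamma_u=\gamma_0\gamma_u(\zeta_u-\zeta_0)$, and Proposition 2 gives $\gamma_u=\gamma(1+O(u+\varepsilon^{1/4}))$. Subtracting the estimates at $0$ and $u$ yields
$$\frac{\mathbb E\langle\phi,G_n^2(I+uG_n)^{-1}\phi\rangle}{\gamma^2}=\mathcal E+O\Big(u+\frac{\varepsilon^{1/4}}u(1+\sqrt X)\Big).\tag{11}$$

The left side is at most $X$. Take $u=\varepsilon^{1/8}$. If $X\le\mathcal E$, the error in (11) is $O(\varepsilon^{1/8})$. So in every case $X\ge\mathcal E-O(\varepsilon^{1/8})$.

By Lemma 4, the left side is also at least $(1-uM)X-O(u)$. Take $u=\varepsilon^{1/8}/M$ and use $K\sqrt X\le X+K^2$. This gives
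$$(1-2\varepsilon^{1/8})X\le\mathcal E+O(\varepsilon^{1/8}M^2).$$
Hence $X\le\mathcal E+O(\varepsilon^{1/8}\log^8n)$, which proves (b). Part (c) follows from (1). ∎

## C Kernels with Power-Law Coefficients

In this appendix Assumption 1 holds and $d\ge32\nu+4$. The constants $c,C$ depend only on $(A,\nu)$. Define
$$k_t=\min\{k\ge1:D_k\ge t\},\qquad j_k=\frac{k(k+d)}d,\qquad \tau_t=j_{k_t}^{-\nu}.$$
We will see that $\tau_n$ is the order of the self-induced ridge.

### C.1 Spectral Estimates

**Lemma 5 (Dimension counts).**

*(a) For $0<r\le d$ and $l\ge k\ge0$, we have $D_l/D_k\ge\big(\frac{l+r+1}{k+r+1}\big)^r$.*

*(b) For $0<t\le t'$, we have $\tau_t\le C(t'/t)\tau_{t'}$.*

*(c) If $k\ge1$ and $j\ge800j_k$, then $D_j\ge4D_k^2$.*

*Proof.* (a) Use $D_k=\prod_{i=1}^k(1+d/i)$ and
$$\log(1+d/i)\ge\frac r{i+r}\ge r\log\frac{i+r+1}{i+r}.$$

(b) Let $k=k_t$ and $k'=k_{t'}$. We may assume $k'>k$, so that $D_{k'-1}/D_k\le t'/t$. Part (a) with $r=2\nu$ gives $(k'/k)^{2\nu}\le Ct'/t$. Finally, $j_{k'}/j_k\le(k'/k)^2$.

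(c) If $3k\le d$, put $x=d/k$. Then
$$D_j\ge\binom{j+d}{3k}\ge\Big(\frac{800+x}3\Big)^{3k}\ge\big(4e^2(1+x)^2\big)^k\ge4D_k^2 .$$
If $3k>d$, then $D_k^2\le(e(k+d)/d)^{2d}\le(4e^2j_k/d)^d$, while $D_j\ge(j/d)^d$. ∎

**Lemma 6 (Trace in each degree).** *For $k\ge1$,*
$$N_k\xi_k\le Ck^{-1}j_k^{-\nu},\qquad \sum_{l\ge k}N_l\xi_l\le Cj_k^{-\nu}.$$
*For a full kernel, also $N_k\xi_k\ge ck^{-1}j_k^{-\nu}$ and $\xi_0\ge c$.*

*Proof.* We have $\xi_k=\sum_jb_je_{jk}$, with $e_{jk}$ given by (14) below. For $j\ge\nu+1$, the numbers $(j+1)^{-1-\nu}$ and $\Gamma(j-\nu)/j!$ are comparable. For $k\ge\nu+1$, Gauss's summation formula and the duplication formula give
$$\begin{aligned}\sum_{j\ge k}\frac{\Gamma(j-\nu)}{j!}e_{jk}&=\frac{\Gamma(k-\nu)\Gamma(\frac{d+1}2)}{2^k\Gamma(k+\frac{d+1}2)}\;{}_2F_1\Big(\frac{k-\nu}2,\frac{k-\nu+1}2;k+\frac{d+1}2;1\Big)\\&=\frac{2^\nu\,\Gamma(d)\,\Gamma(\frac d2+\nu)\,\Gamma(k-\nu)}{\Gamma(\frac d2)\,\Gamma(k+d+\nu)}.\end{aligned}\tag{12}$$
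After multiplication by $N_k$, this is comparable to $d^\nu(k+d)^{-\nu}k^{-1-\nu}=k^{-1}j_k^{-\nu}$.

For $k<\nu+1$, use $cb_k\le b_kN_ke_{kk}\le N_k\xi_k\le h(1)$. The tail bound follows from $j_l/j_k\ge l/k$. ∎

### C.2 Proof of Theorem 1

**Lemma 7 (Self-induced ridge).** *For all $t>0$ and $n\ge1$,*
$$c(\lambda+\tau_t)\le t\kappa_t\le C(\lambda+\tau_t),\qquad \|1/s_n(z)\|_{16}\le\frac C{\lambda+\tau_n}.$$

*Proof.* **Upper bound.** The definition of $\kappa_t$ gives
$$t\kappa_t\le\lambda+\sum_lN_l\min\{\xi_l,\kappa_t\}.$$
For $t\le4$ this is at most $\lambda+h(1)\le C(\lambda+\tau_t)$. For $t>4$, let $k=k_{t/4}$. The degrees below $k$ have total dimension at most $2D_{k-1}\le t/2$. Lemma 6 gives $t\kappa_t\le2\lambda+C\tau_{t/4}$, and Lemma 5(b) finishes the bound.

**Lower bound.** Let $T_j$ be the operator of $\langle x,x'\rangle^j$, which has trace one. Let $j_*$ be the least even integer that is at least $800j_{k_t}$. By (15) and Lemma 5(c), $\|T_j\|_{\rm op}\le1/(2t)$ for all $j\ge j_*$. The operator $Q=T(T+\kappa_t)^{-1}$ has trace at most $t$, so
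$$t\kappa_t=\lambda+\operatorname{tr}T(I-Q)\ge\lambda+\sum_{j\ge j_*}b_j(1-\operatorname{tr}T_jQ)\ge\lambda+c\tau_t .$$

**Negative moments.** Take $t=n$. Let $\delta_j$ be the squared distance from $z^{\otimes j}$ to the span of $x_1^{\otimes j},\dots,x_n^{\otimes j}$. By (4),
$$s_n(z)\ge\lambda+\sum_jb_j\delta_j.$$
Contracting one tensor factor with $z$ shows that $\delta_{j+1}\ge\delta_j$.

The second-moment matrix of $z^{\otimes j}$ has the same nonzero eigenvalues as $T_j$. The span has dimension at most $n$, so $\mathbb E(1-\delta_j)\le n\|T_j\|_{\rm op}$.

Let $J$ be the least even $j\ge j_*$ with $\delta_j\ge1/2$. For even $j\ge j_*$, Markov's inequality and (15) give
$$\mathbb P(J>j)\le2nD_j^{-1/2}\le(D_{j_*}/D_j)^{1/2}\le C(j_*/j)^{16\nu+1}.$$
The last step is Lemma 5(a) with $r=32\nu+2$. Hence $\mathbb EJ^{16\nu}\le Cj_*^{16\nu}$. Since
$$s_n(z)\ge\lambda+\tfrac12\sum_{j\ge J}b_j\ge\lambda+cJ^{-\nu},$$
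the claim follows. ∎

By Lemmas 5(b) and 7, Assumption 2 holds with $S=C(\lambda+\tau_n)$ and $\rho\le C$. By (14), $\xi_{k+2}\le\xi_k$. If every $\xi_k$ is positive, Theorem 3 now gives Theorem 1.

In general, replace $b_j$ by $b_j+\eta(j+1)^{-1-\nu}$ and let $\eta\downarrow0$. The constants are uniform for $\eta\le1$, and $\kappa$, $\mathcal E$ and $L_k$ converge. The unperturbed kernel matrix is almost surely invertible, because $(\langle x_i,x_l\rangle^j)_{i,l}\to I$ and infinitely many $b_j$ are positive. So each $w_i$ converges.

Moreover, $\|w_i\|^2\le C\|w_i\|_{\mathcal H}^2\le C/s_{-i}$, where $s_{-i}$ is the unperturbed value of $s_{n-1}(x_i)$ computed from the other points. This bound is integrable and independent of $x_i$. Dominated convergence gives convergence of $W$ and of every $B_k$. ∎

### C.3 Proof of Theorem 2

Put $k=k_n$. Since $n\le D_k\le\min\{(d+1)^k,(k+1)^d\}$,
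$$k\ge\frac{\log n}{\log(d+1)},\qquad \log n\le d\log(k+1).\tag{13}$$
The proof of Lemma 3 also gives $\mathcal E\le C$.

**Part (a).** We show that
$$1-\frac1{\mathcal E}=\frac1n\sum_lN_lL_l^2\le C\Big(\frac1k+\frac1d\Big).$$
We may assume $k\ge2$. For $l\ge k/2$, Lemmas 6 and 7 give $N_lL_l\le N_l\xi_l/\kappa\le Cn/k$. Split the sum into three ranges.

- For $l<k/2$, the contribution is at most $2D_{\lceil k/2\rceil-1}/D_{k-1}\le2(1+d/k)^{-\lfloor k/2\rfloor}\le6/d$.
- For $k/2\le l<k$, each term is at most $(C/k)\min\{v_l,1/v_l\}$, where $v_l=kN_l/n$. Since $v_{l+1}/v_l\ge1+(d-2)/k$, these terms sum to at most $(C/k)(1+k/d)$.
- For $l\ge k$, (2) bounds the contribution by $\frac Ck\sum_{l\ge k}D_k/D_l=\frac Ck\cdot\frac{k+d}{d-1}$. The equality follows by telescoping $(l+d)/D_l$.

Now apply Theorem 1(a) and (13), together with $\delta\le C(1/d+1/\log n)$.

**Part (b).** Let $\beta=d/(d+2\nu)$. The number of eigenvalues above $v$ is asymptotic to $av^{-\beta}$ as $v\downarrow0$, for some $a>0$. Integration by parts and dominated convergence give, as $n\to\infty$,
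$$\frac{\sum_lN_lL_l^2}{\sum_lN_lL_l}\to\frac{\int_0^\infty2v^{1-\beta}(1+v)^{-3}\,dv}{\int_0^\infty v^{-\beta}(1+v)^{-2}\,dv}=1-\beta .$$
The denominator on the left equals $n$. Hence $\mathcal E\to1/\beta=1+2\nu/d$, as in the calculation of Mallinar et al. (2022). Theorem 1(a) gives the claim.

**Part (c).** First let $k\ge3$ and $l\le\sqrt k$. Lemmas 6 and 7, followed by Lemma 5(a) with $r=4$, give
$$1-L_l\le\frac\kappa{\xi_l}\le\frac{CkN_l}n\le\frac{CkD_l}{D_{k-1}}\le\frac Ck .$$
The degrees above $\sqrt k$ carry squared norm at most $k^{-\alpha}$. Therefore
$$\sum_l(1-L_l)^2\|P_lf\|^2\le Ck^{-\alpha},$$
and this bound is trivial for $k\le2$.

If $n\le2^d$, then $\delta\log^8n\le C$. Otherwise (13) gives $\delta\log^8n\le C\log^8(k+1)$. Theorem 1(b) now yields
$$R-W\sigma^2\le Ck^{-\alpha}\log^8(k+1)\le C_\alpha k^{-\alpha/2},$$
and (13) completes the proof. ∎

### C.4 Examples

**Matérn kernels.** Up to normalization,
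$$h(t)=\int_0^\infty e^{-v(1-t)}v^{-1-\nu}e^{-a/v}\,dv,$$
where $a>0$ sets the bandwidth. Thus every $b_j$ is positive, and $b_j\sim\Gamma(j-\nu)/j!$. The kernel is full. By (12), $k^{d+2\nu}\xi_k$ has a positive limit.

**ReLU NTKs.** Let
$$a_0(t)=\tfrac12+\tfrac1\pi\arcsin t,\qquad a_1(t)=ta_0(t)+\tfrac1\pi\sqrt{1-t^2}.$$
Both have nonnegative Taylor coefficients. Starting from $\Theta_0=\Sigma_0=t$, the NTK with $\ell$ hidden layers is defined by
$$\Sigma_\ell=a_1(\Sigma_{\ell-1}),\qquad \Theta_\ell=\Theta_{\ell-1}\,a_0(\Sigma_{\ell-1})+\Sigma_\ell .$$
Chen and Xu (2021) prove that its coefficients are $O(j^{-3/2})$. The even coefficients of $\Theta_1$ are positive and asymptotic to a constant times $j^{-3/2}$. For $\ell\ge2$, the series $a_0(\Sigma_{\ell-1})$ has positive constant and linear coefficients, so $\Theta_\ell$ is full by induction.

For $\ell=1$, the hypothesis of Theorem 2(b) follows from (12). For $\ell\ge2$, Bietti and Bach (2021) prove that $\xi_k$ is asymptotic to a parity-dependent constant times $k^{-d-1}$.

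## D Technical Background

### D.1 Spherical harmonics

We use the standard facts
$$N_k=\frac{(2k+d-1)\Gamma(k+d-1)}{\Gamma(d)\,k!},\qquad \|\phi\|_{L^\infty}^2\le N_k\|\phi\|^2\quad(\phi\in V_k).$$
By the Funk–Hecke formula, the eigenvalue of $T_j$ on $V_k$ is
$$e_{jk}=\frac{j!\,\Gamma(\frac{d+1}2)}{2^j\,l!\,\Gamma(k+l+\frac{d+1}2)}\quad\text{if }j=k+2l\text{ for an integer }l\ge0,\tag{14}$$
and is zero otherwise. In particular, $e_{j,k+2}\le e_{jk}$. For even $j$ and $j'\ge j$, Schur's test gives
$$\|T_{j'}\|_{\rm op}\le\mathbb E\langle x,x'\rangle^j=\prod_{i<j,\ i\text{ odd}}\frac i{i+d}\le D_j^{-1/2}.\tag{15}$$

### D.2 An $L^4$ inequality for polynomials

The sharp Sobolev inequality on $\mathbb S^d$ (Beckner, 1993), which is dual to the Hardy–Littlewood–Sobolev inequality of Lieb (1983), reads as follows at exponent $4$:
$$\|\phi\|_{L^4}^2\le\sum_{k\ge0}\Big(\prod_{j=0}^{k-1}\frac{j+3d/4}{j+d/4}\Big)\|P_k\phi\|^2.\tag{16}$$

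**Lemma 8.** *Every polynomial $\phi$ of degree at most $k$ satisfies*
$$\|\phi\|_{L^4}^4\le9\,D_k\min\{D_k,2^d\}^{-1/250}\|\phi\|^4 .$$

*Proof.* Put $v_j=j/d$ and $q_j=j/(j+d)$, so that $D_k^{-1}=\prod_{j=1}^kq_j$. The multipliers in (16) increase with the degree. Hence
$$\|\phi\|_{L^4}^4\le9D_k\|\phi\|^4\prod_{j=1}^kr_j,\qquad r_j=\Big(\frac{4v_j+3}{4v_j+1}\Big)^2q_j=1-\frac1{(4v_j+1)^2(v_j+1)} .$$
Every $r_j$ is at most one. For $j\le d$, we also have $r_j\le\min\{9q_j,49/50\}$.

If $q_j\le1/81$, then $9q_j\le q_j^{1/2}$. Otherwise, $49/50\le81^{-1/250}\le q_j^{1/250}$. Thus $r_j\le q_j^{1/250}$ for all $j\le d$, and the product is at most $D_{\min\{k,d\}}^{-1/250}$. Since $D_d\ge2^d$, the lemma follows. ∎
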